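# Minimax Regret of Decentralized Multi-Task Online Convex Optimization With Two-Point Feedback Under Random Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized multi-task online convex optimization, the agents' decisions are tied by pairwise constraints and their messages may be lost. For two-point bandit feedback, Yan and Cao gave an $\mathcal O(\sqrt T)$ regret bound whose coefficient, after tuning, grows at least like $d\tau$, where $d$ is the dimension and $1/\tau$ is the delivery probability. We determine how far this coefficient can be lowered when the costs may react to past play. For consensus constraints on every bounded-degree graph with comparable delivery probabilities, the minimax regret is $\Theta(\sum_i\sqrt{B_iT})$, where $B_i$ measures the time agent $i$ needs to gather $d$ fresh function values. For $\tau\le d$, this is $(d\tau)^{1/4}\sqrt T$ per agent on a large ring and $\sqrt{\tau T\log(2d/\tau)}$ on a large expander. The lower bound holds even for algorithms that violate the constraints freely, while the matching algorithm has violations $\mathcal O(\sqrt T\log^{5/4}T)$. Under full information, the coefficient need not depend on the links at all. We also find the minimax regret for proximity constraints on a ring, and for all convex pairwise constraints that permit agreement, up to the square root of the graph diameter.

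## I. Introduction

Online convex optimization (OCO) asks for decisions whose total cost is close to that of the best fixed decision, although each cost is learned only after it is paid. In the decentralized multi-task version, every agent has its own costs and its own decision in $\mathbb R^d$, and pairwise constraints tie neighbors together [2]. Two restrictions limit what an agent can learn: it may see only two values of each cost function, and packets may be dropped.

Yan and Cao [1] study both restrictions together. Their Theorem 2 states $\mathcal O(\sqrt T)$ regret and $\mathcal O(T^{3/4})$ constraint violations. If each link delivers with probability $1/\tau$, their regret coefficient grows at least like $d\tau$, even after its free parameters are optimized. They interpret the two dependences as the prices of bandit feedback and unreliable communication, but give no lower bound.

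Earlier work does not determine these prices. Two-point feedback was introduced in [4], building on [3]. For one agent on a ball, the optimal regret is of order $\sqrt{dT}$ [5], [6]. Nearly tight network factors are known for decentralized OCO [7], for compressed communication [8], [9], and for distributed adversarial bandits [10]. Those works charge each agent's decision with the costs of the whole network. Their lower bounds do not transfer to [1], where each agent pays only its own cost and neighbors may disagree. The closest idea appears in cooperative multi-armed bandits with common losses, where Cesa-Bianchi et al. [11] prove an upper bound that trades the number of pooled observations against their delay. Bar-On and Mansour [12] use clusters in that setting. To our knowledge, no earlier lower bound for the model of [1] involves the links.

This paper identifies the quantity that governs the regret. Let $\mathcal N_i(\rho)$ be the set of agents within $\rho$ hops of agent $i$, including $i$. Define the *pooling time*

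$$B_i:=\min_{\rho=0,1,2,\dots}\Big\{\tau\rho+\frac{d}{|\mathcal N_i(\rho)|}\Big\}.\tag{1}$$

The second term is the time a neighborhood needs to make $d$ queries, and the first is the time needed to deliver the answers. For consensus constraints on any bounded-degree graph, we prove that the minimax regret is of order $\sum_i\sqrt{B_iT}$. Pairwise constraints can thus make the bandit problem much easier than $n$ separate problems. Link failures erode this benefit, and remove it once $\tau\ge d$.

The difficulty in the lower bound is that an agent can exploit any predictable part of its own cost by leaving the feasible set. Our environment subtracts from each cost exactly what its recipient can predict. We then show that the remainder still favors one common decision, using a Fisher information calculation in the tradition of [13], [14].

The difficulty in the upper bound is that the constraints couple agents who are too far apart to pool their observations profitably. We run Gaussian-smoothed learners [15] in clusters and join them by a slow quadratic penalty, related to the squared-violation method of [16]. The clusters come from a greedy rule adapted from facility location [17], [18].

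*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\mathcal B(z,r)$ is a Euclidean ball, $\Pi$ is Euclidean projection, and $[a]^+=\max\{a,0\}$. The sine acts on vectors coordinatewise. The Gaussian width of a compact set is $w(\mathcal S)=\mathbb E\max_{x\in\mathcal S}\langle\gamma,x\rangle$, with $\gamma$ standard Gaussian. Graph distance is $\mathrm{hop}(i,j)$, and $\mathrm{diam}(C)=\max_{i,j\in C}\mathrm{hop}(i,j)$. The symbol $\mathcal O$ hides factors independent of $T$.

## II. Regret Lower Bounds

In this section, we state the model and prove two lower bounds. Both allow arbitrary heterogeneous and directional failure probabilities.

### A. Problem Formulation

The $n$ agents form a connected graph $\mathcal G=(\mathcal V,\mathcal E)$. Each slot $t\le T$ has three stages.

1. The environment fixes costs $f_i^{(t)}:\mathcal X\to\mathbb R$. It may use the decisions, queries and link states of earlier slots.
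2. Each agent $i$ chooses a decision $x_i^{(t)}$ and two query points in $\mathcal X$. It receives the values of $f_i^{(t)}$ at the query points.
3. Each agent sends a message to each neighbor. The message from $j$ to $i$ is lost with probability $p_{ij}<1$, independently of everything else.

Stage 1 is the usual adaptive adversary for two-point feedback [4]. Costs that react to past play also occur in the path-planning application of [1].

Let $\mathcal K=\{x\in\mathcal X^n:g_{ij}(x_i,x_j)\le0\ \ \forall(i,j)\in\mathcal E\}$. As in [1],

$$\mathrm{Reg}(T)=\sum_{t,i}f_i^{(t)}(x_i^{(t)})-\min_{x\in\mathcal K}\sum_{t,i}f_i^{(t)}(x_i),\qquad \mathrm{Vio}_{ij}(T)=\sum_tg_{ij}(x_i^{(t)},x_j^{(t)}).$$

**Assumption 1.** The set $\mathcal X$ is closed and convex, with $\mathcal B(z_0,r)\subseteq\mathcal X\subseteq\mathcal B(0,R)$ and $r>0$. The costs are convex and $G$-Lipschitz. Each $g_{ij}$ is jointly convex and Lipschitz, and $\mathcal K\neq\emptyset$.

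This holds in the setting of [1] and is in force throughout. The next assumption, used only where stated, holds for consensus and proximity constraints.

**Assumption 2** (Agreement is feasible). For every $x\in\mathcal B(z_0,r)$, we have $(x,\dots,x)\in\mathcal K$.

Extend the link process to slots $t\le0$. Define the *age* $D_{ji}^{(t)}$ as the least $u\ge1$ for which some walk from $j$ to $i$ has successful hops in strictly increasing slots of $\{t-u,\dots,t-1\}$. Thus $D_{ii}^{(t)}=1$, and the joint law of the ages does not depend on $t$.

Write $(j,s)\prec(i,t)$ if $1\le s\le t-D_{ji}^{(t)}$. This relation is transitive. It lists the observations that can have reached agent $i$ before slot $t$.

### B. Adversary Development

Condition on all link states and on the agents' random seeds. We average over them at the end.

Before slot 1, the environment draws a finite-dimensional standard Gaussian vector $\theta$. In each slot its coordinates are divided, according to a fixed schedule, into *old* and *new* ones. Old coordinates stay old. For every $(i,t)$ we will specify:

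- a drift $v_i^{(t)}(\theta)\in\mathcal B(0,1)$, smooth with bounded derivative in the new coordinates;
- an invertible $d\times d$ matrix $N_i^{(t)}$ with orthogonal columns and Frobenius norm 1, determined by the old coordinates;
- a number $\chi_i^{(t)}\in\{0,1\}$, determined by earlier link states.

Let the noise vectors $\xi_i^{(t)}$ be independent, with independent coordinates of density $\cos^2(\pi u/2)$ on $[-1,1]$. Dropping the indices $(i,t)$, put $a=v+N\xi$.

Let $U$ be a matrix with $\min\{2,d\}$ orthonormal columns whose range contains $N^{\mathsf T}q$ for both query points $q$. The *reading* $Y=U^{\mathsf T}N^{-1}a$ determines $\langle a,q\rangle$ at both points.

Let $\mathcal F_i^{(t)}$ be generated by the old coordinates at slot $t$ and the readings $Y_j^{(s)}$ with $(j,s)\prec(i,t)$. The costs are

$$f_i^{(t)}(x)=-\frac G3\,\chi_i^{(t)}\big\langle a_i^{(t)}-\mu_i^{(t)},x\big\rangle,\qquad \mu_i^{(t)}=\mathbb E\big[v_i^{(t)}\mid\mathcal F_i^{(t)}\big].\tag{2}$$

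### C. Main Results

**Theorem 1.** For each bound below, there is an environment with linear costs in which every algorithm satisfies it, whatever its constraint violations.

(a) Suppose Assumption 2 holds. Choose integers $1\le\ell_i\le T$, let $\bar\ell=\max_i\ell_i$, and define

$$J_i^{(t)}=\sum_j\ell_j\big[\ell_j-D_{ji}^{(t)}\big]^+,\qquad P_i=\Pr\Big(J_i^{(t)}\le\frac{d\ell_i}{600}\Big).$$

Then

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{Gr}{24}\sum_iP_i\sqrt{\ell_iT}-Grn\bar\ell .$$

(b) For $T\ge d$,

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{G}{450}\,w(\mathcal K)\sqrt T-GRnd .$$

**Remark 1.** If all $\ell_i$ equal $\ell$, then $J_i^{(t)}/\ell$ counts the query pairs of the last $\ell-1$ slots whose answers can have reached agent $i$. Part (a) says that the regret per agent is of order at least $\sqrt{\ell T}$ as long as this count is typically well below $d$.

**Remark 2.** The agents may share randomness, send unlimited messages, and know every link state in advance. Acknowledgments therefore cannot overcome these bounds. The comparators in the proof depend only on $\theta$. Fixing $\theta$ shows that the bounds also hold for regret against a deterministic comparator.

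### D. Performance Analysis

Both parts rest on the following lemma, proved in Appendix A.

**Lemma 1.** The costs (2) define an admissible environment, and the following hold.

1. For every function $z(\theta)$ with values in $\mathcal K$,
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac G3\sum_{t,i}\mathbb E\big[\chi_i^{(t)}\langle v_i^{(t)}-\mu_i^{(t)},z_i\rangle\big].$$
2. Fix $(i,t)$ and split $\theta=(\theta^{\rm old},\theta^{\rm new})$ as in slot $t$. Let $\partial$ denote the Jacobian in $\theta^{\rm new}$. For every matrix $A$ determined by $\theta^{\rm old}$,
$$\mathbb E\Big[\big\|\mathbb E[A\theta^{\rm new}\mid\mathcal F_i^{(t)}]\big\|^2\,\Big|\,\theta^{\rm old}\Big]\le2\pi^2\!\!\sum_{(j,s)\prec(i,t)}\sup_{\theta^{\rm new}}\big\|(N_j^{(s)})^{-1}\,\partial v_j^{(s)}A^{\mathsf T}\big\|^2 .$$

The lemma also holds if $\prec$ is replaced throughout the construction by the relation $s<t$.

**Proof of Theorem 1(a):** Let $\theta$ consist of $\theta_1,\dots,\theta_{2T}\in\mathbb R^d$. In slot $t$, the old blocks are those with index below $t$. Take $N_i^{(t)}=I/\sqrt d$ and

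$$v_i^{(t)}=\frac1{\sqrt d}\sin\Big(\frac1{\sqrt{\ell_i}}\sum_{s=t}^{t+\ell_i-1}\theta_s\Big),\qquad z=\frac1{\sqrt d}\sin\Big(\frac1{\sqrt{2T}}\sum_{s=1}^{2T}\theta_s\Big).$$

Set $\chi_i^{(t)}=1$ exactly when $J_i^{(t)}\le d\ell_i/600$. The comparator assigns $z_0+rz$ to every agent, which is feasible by Assumption 2. The constant $z_0$ contributes nothing in Lemma 1, since $v-\mu$ has mean zero.

Fix $(i,t)$ with $\chi_i^{(t)}=1$ and drop these indices. Jointly Gaussian standard variables with correlation $\varrho$ satisfy $\mathbb E[\sin\gamma\sin\gamma']=e^{-1}\sinh\varrho$. Hence

$$\mathbb E\langle v,z\rangle\ge e^{-1}\sqrt{\ell_i/(2T)}.\tag{3}$$

We next bound $\mathbb E\langle\mu,z\rangle$. Let $W=\sum_{s=t}^{t+\bar\ell-1}\theta_s$, and let $Z'$ be the sum of all other blocks. Taylor expansion gives

$$z=z'+\frac{\Omega W}{\sqrt{2dT}}+z'',\qquad z'=\frac1{\sqrt d}\sin\frac{Z'}{\sqrt{2T}},\qquad \Omega=\mathrm{diag}\Big(\cos\frac{Z'}{\sqrt{2T}}\Big).$$

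The $k$th coordinate of $z''$ is at most $W_k^2/(4T\sqrt d)$ in absolute value, so $\mathbb E\|z''\|\le\bar\ell/T$.

The blocks with index at least $t+\bar\ell$ are independent of $(\mathcal F,v,W)$. Adjoining them to $\mathcal F$ leaves $\mu$ and $\mathbb E[W\mid\mathcal F]$ unchanged, and makes $z'$ and $\Omega$ measurable. Therefore $\mathbb E\langle\mu,z'\rangle=\mathbb E\langle v,z'\rangle=0$, because $v$ is centered and independent of $Z'$. Since $\|\mu\|\le1$ and $\|\Omega\|\le1$, we also get

$$\mathbb E\langle\mu,\Omega W\rangle\le\mathbb E\big\|\mathbb E[W\mid\mathcal F]\big\|.$$

Apply Lemma 1 with $A\theta^{\rm new}=W$. The drift $v_j^{(s)}$ involves $[s+\ell_j-t]^+$ new blocks, so its term in the sum is at most $([s+\ell_j-t]^+)^2/\ell_j\le\ell_j$. For each $j$, at most $[\ell_j-D_{ji}^{(t)}]^+$ terms are nonzero. Thus

$$\mathbb E\big\|\mathbb E[W\mid\mathcal F]\big\|^2\le2\pi^2J_i^{(t)}\le\frac{\pi^2}{300}\,d\ell_i .$$

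Combining these estimates with (3),

$$\mathbb E\langle v-\mu,z\rangle\ge\Big(\frac1e-\frac{\pi}{\sqrt{300}}\Big)\sqrt{\frac{\ell_i}{2T}}-\frac{\bar\ell}T\ge\frac18\sqrt{\frac{\ell_i}T}-\frac{\bar\ell}T .$$

Sum over $(i,t)$ in Lemma 1 and average over the links, using $\mathbb E\chi_i^{(t)}=P_i$. ∎

**Proof of Theorem 1(b):** Use Lemma 1 with the relation $s<t$, so that all agents share one $\sigma$-field $\mathcal F^{(t)}$. Form $M=\lfloor T/d\rfloor$ epochs of $d$ slots. Set $\chi=1$ in these epochs and $\chi=0$ afterward.

Let $\theta$ consist of $\theta_1,\dots,\theta_{2M}\in\mathbb R^{nd}$, with sum $Z$. Let $z$ be the almost surely unique maximizer of $\langle Z,\cdot\rangle$ over $\mathcal K$. In epoch $k$, the old blocks are $\theta_1,\dots,\theta_{k-1}$. Write $\mathbb E_k$ for expectation given them.

By Gaussian integration by parts, $Q=\mathbb E_k[z\theta_k^{\mathsf T}]$ is the Hessian of a Gaussian smoothing of the support function of $\mathcal K$. It is therefore symmetric and positive semidefinite. By exchangeability of the blocks,

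$$\mathbb E\,\mathrm{tr}\,Q=\frac{\mathbb E\langle z,Z\rangle}{2M}=\frac{w(\mathcal K)}{\sqrt{2M}}.\tag{4}$$

Given the old blocks, $z$ is a function of the normalized sum of the new blocks. That sum has correlation at most $M^{-1/2}$ with $\theta_k$. Conditioning on $\theta_k$ multiplies each Hermite component of degree $h$ by the $h$th power of this correlation. Hence

$$\mathbb E_k[z\mid\theta_k]=\mathbb E_kz+Q\theta_k+z'',\qquad \mathbb E_k\|z''\|^2\le nR^2/M^2.\tag{5}$$

Let the orthogonal matrix $O_j$ diagonalize agent $j$'s block $Q_{jj}$, and let $\varepsilon=1/(25\sqrt d)$. Throughout the epoch, take $v_j=\varepsilon O_j\sin(O_j^{\mathsf T}\theta_{k,j})$. Take $N_j$ to be $O_j$ times the positive diagonal matrix for which

$$N_jN_j^{\mathsf T}=\frac12\Big(\frac{Q_{jj}}{\mathrm{tr}\,Q_{jj}}+\frac Id\Big).$$

If $Q_{jj}=0$, use $I/d$ on the right.

On agent $j$'s coordinates, $N_j^{-1}\partial v_j$ equals $\varepsilon N_j^{-1}$ multiplied on the left by a diagonal matrix of cosines. Apply Lemma 1 with $A\theta^{\rm new}=Q^{1/2}\theta_k$. Earlier epochs contribute nothing. Each reading of agent $j$ in the current epoch contributes at most

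$$\varepsilon^2\|N_j^{-1}Q_{jj}N_j^{-\mathsf T}\|\le2\varepsilon^2\,\mathrm{tr}\,Q_{jj}.$$

Thus $\hat\theta=\mathbb E[\theta_k\mid\mathcal F^{(t)}]$ satisfies $\mathbb E_k[\hat\theta^{\mathsf T}Q\hat\theta]\le(2\pi/25)^2\,\mathrm{tr}\,Q$.

The stacked drift satisfies $\mathbb E_k[v\theta_k^{\mathsf T}]=\varepsilon e^{-1/2}I$ and $\mathbb E_k[vv^{\mathsf T}]\preceq\varepsilon^2I$. The blocks after $\theta_k$ are independent of everything that happens through epoch $k$. So (5) and Cauchy–Schwarz give

$$\begin{aligned}\mathbb E_k\langle v-\mu,z\rangle&=\mathbb E_k\langle v,Q\theta_k\rangle-\mathbb E_k\langle v,Q\hat\theta\rangle+\mathbb E_k\langle v-\mu,z''\rangle\\&\ge\Big(e^{-1/2}-\frac{2\pi}{25}\Big)\varepsilon\,\mathrm{tr}\,Q-\frac{nR}{25M}\ \ge\ \frac\varepsilon3\,\mathrm{tr}\,Q-\frac{nR}{25M}.\end{aligned}$$

Sum over the $Md\ge T/2$ slots and apply (4) and Lemma 1. ∎

## III. Regret Upper Bounds

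In this section, we develop an algorithm for arbitrary constraints and failure probabilities. Its input is a partition $\mathcal P$ of the agents into clusters.

### A. Preliminaries

For $C\in\mathcal P$, let $\mathcal K_C$ be the coordinate projection of $\mathcal K$ onto the agents of $C$. Put

$$D_C^{(t)}=\max_{i,j\in C}D_{ji}^{(t)},\qquad H_C=\mathbb ED_C^{(t)}\ge1 .$$

We extend each cost to a convex $G$-Lipschitz function on $\mathbb R^d$.

**Fact 1** ([3], [6]). Let $f$ be such a function, let $u$ be uniform on the unit sphere, and set
$$\hat q=\frac d{2\zeta}\big[f(x+\zeta u)-f(x-\zeta u)\big]u.$$
Let $\tilde f(x)$ be the average of $f$ over $\mathcal B(x,\zeta)$. Then $\tilde f$ is convex and $G$-Lipschitz, $|\tilde f-f|\le G\zeta$, $\mathbb E\hat q=\nabla\tilde f(x)$, and $\|\hat q\|\le dG$. Moreover, $\mathbb E[\hat q\hat q^{\mathsf T}]\preceq c_0G^2I$ for an absolute constant $c_0\ge1$.

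For the last claim, recall from [6] that a 1-Lipschitz function on the sphere has fourth central moment at most an absolute constant times $d^{-2}$. Apply this to the odd functions $[f(x+\zeta u)-f(x-\zeta u)]/(2\zeta G)$ and $\langle u,h\rangle$, where $\|h\|=1$. Then use Cauchy–Schwarz.

### B. Algorithm Development

Cluster $C$ divides time into *batches* of $m_C$ slots, where $m_C$ is the power of two in $[H_C,2H_C)$. The whole network divides time into *frames* of $\Lambda$ slots, where $\Lambda$ is a multiple of every $m_C$.

The ages have exponential tails. We can therefore choose $\Lambda=\mathcal O(\log T)$ so that the event

$$\mathcal A=\{D_{ji}^{(t)}\le\Lambda\text{ for all }i,j\text{ and }t\le2T\}$$

has probability at least $1-1/(2T)$. We assume $T\ge\Lambda$, and append slots with zero costs so that $\Lambda$ divides $T$. The parameters are

$$\sigma=G\sqrt T,\quad \eta=\frac R{G\sqrt T},\quad \eta_C=\frac\eta{\sqrt{m_C}},\quad \eta'=\frac{\eta}{d\sqrt\Lambda},\quad \lambda=\frac1{2\eta d^2\Lambda},\quad F=4ndGR\sqrt{\Lambda T}.$$

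For a state $S\in\mathbb R^{nd}$, define

$$\Phi_C(S_C)=\mathbb E_\gamma\max_{x\in\mathcal K_C}\Big\{\langle S_C+\sigma\gamma,x\rangle-\frac{\|x\|^2}{2\eta_C}\Big\},\qquad\Phi(S)=\sum_C\Phi_C(S_C).$$

The agents track a *reference point* $y^{(t)}$ determined by their earlier gradient estimates $\hat q^{(s)}$. Initially $S=0$. Until the switch described below, $y^{(t)}=\nabla\Phi(S)$, with $S$ taken at the start of slot $t$. Let $y^{[k]}$ be the reference point in the first slot of frame $k$, and let $\delta_k=\mathrm{dist}(y^{[k]},\mathcal K)$.

- **Batch step.** At the end of each batch of $C$, subtract from $S_C$ the sum of that batch's estimates $\hat q_C^{(t)}$.
- **Penalty step.** At the end of frame $k$, after the batch steps, subtract $\lambda(y^{[k]}-\Pi_{\mathcal K}y^{[k]})$ from $S$.
- **Switch.** If then $\frac\lambda4\sum_{l\le k}\delta_l^2\ge F$, stop both kinds of steps permanently. From now on the reference point is constant in each frame. It equals a prescribed point of $\mathcal K$ for two frames and then follows $y^{[l+2]}=\Pi_{\mathcal K}(y^{[l+1]}-\eta'L^{[l]})$, where $L^{[l]}$ sums the estimates of frame $l$.

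The rule used after the switch is feasible but slow to learn. The threshold ensures that the earlier penalty steps have already paid for its regret.

> **Algorithm 1:** Clustered pooling. Procedure at agent $i$ in slot $t$.
> 1. Let $\tilde y_i^{(t)}=y_i^{(t')}$ for the latest $t'\le t$ for which the received estimates determine this point.
> 2. Play $x_i^{(t)}=(1-1/T)\tilde y_i^{(t)}+z_0/T$.
> 3. Form $\hat q_i^{(t)}$ at $x_i^{(t)}$ as in Fact 1, with $\zeta=r/T$ and an independent direction.
> 4. Send all known estimates from the last $\Lambda$ slots to every neighbor.

Both queries lie in $\mathcal X$ by convexity. On $\mathcal A$, every agent starts frame $k+1$ knowing all estimates made before frame $k$. It therefore knows all penalty steps so far and whether the switch has occurred. Consequently, an agent of $C$ has $t'\ge t-D_C^{(t)}+1$ before the switch and $t'=t$ after it.

### C. Main Results

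**Theorem 2.** There is an absolute constant $c$ such that, for every partition and every environment, Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Reg}(T)\le cG\sqrt T\sum_{C\in\mathcal P}\Big(w(\mathcal K_C)+R|C|\sqrt{H_C}\Big)+cGRn^2d^3\max_CH_C^2 .$$

Further, $\mathbb E\sum_t\mathrm{dist}(x^{(t)},\mathcal K)^2=\mathcal O(\log^{5/2}T)$. In particular, for every edge,

$$\mathbb E\,\mathrm{Vio}_{ij}(T)\le\mathbb E\sum_t\big[g_{ij}(x_i^{(t)},x_j^{(t)})\big]^+=\mathcal O(\sqrt T\log^{5/4}T).$$

**Remark 3.** Only delays within clusters enter the regret bound. With full information, use exact subgradients, singleton clusters and $\sigma=0$. The noise terms in the proof vanish, and it gives regret at most $cnGR\sqrt T$ for all failure probabilities. The dependence on the links in Theorem 1(a) is therefore caused by bandit feedback.

**Remark 4.** Algorithm 1 serves to establish the optimal rate. It uses packets of up to $nd\Lambda$ numbers, Gaussian integrals and projections onto $\mathcal K$, so it is heavier than the method of [1].

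### D. Performance Analysis

Define

$$\psi_C=\frac G{\sqrt T}\Big(R|C|\sqrt{m_C}+c_0w(\mathcal K_C)\Big)+\frac{3GRm_C^2d^3|C|^2}T,\qquad\psi=\sum_C\psi_C .$$

The next two lemmas are proved in Appendices B and C.

**Lemma 2.** The function $\Phi_C$ is smooth and has these properties.

1. $\nabla\Phi_C\in\mathcal K_C$, $\ 0\preceq\nabla^2\Phi_C\preceq\eta_CI$, and $\mathrm{tr}\,\nabla^2\Phi_C\le w(\mathcal K_C)/\sigma$.
2. Its third derivative along any unit vector is at most $2R\sqrt{|C|}/\sigma^2$ in absolute value.
3. For all $S_C$ and $x\in\mathcal K_C$, we have $\langle S_C,x\rangle\le\Phi_C(S_C)-\Phi_C(0)+T\psi_C$.

**Lemma 3.** Consider a batch of $C$ before the switch, with initial state $S_C$ and sum of estimates $L$. Let
$$\beta=\Phi_C(S_C-L)-\Phi_C(S_C)+\langle L,\nabla\Phi_C(S_C)\rangle .$$
Given the link states and the history before the batch, $\mathbb E\beta\le m_C\psi_C$. The batch step moves $y_C$ by at most $\sqrt2\,\psi_C/(G\sqrt{|C|})$ in expectation.

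**Proof of Theorem 2:** The complement of $\mathcal A$ contributes at most $2nGR$ to the regret and $4nR^2$ to the sum of squared distances. Fix link states in $\mathcal A$.

Let $\bar q^{(t)}$ be the mean of $\hat q^{(t)}$ given everything that precedes the query directions of slot $t$. Let $x^*$ be the best point of $\mathcal K$ in hindsight. By Fact 1 and convexity, the regret exceeds $\sum_t\langle\bar q^{(t)},\tilde y^{(t)}-x^*\rangle$ by at most an absolute constant times $nGR$. This sum equals $X_1+X_2+X_3$, where

$$X_1=\sum_t\langle\hat q^{(t)},y^{(t)}-x^*\rangle,\quad X_2=\sum_t\langle\bar q^{(t)},\tilde y^{(t)}-y^{(t)}\rangle,\quad X_3=\sum_t\langle\hat q^{(t)}-\bar q^{(t)},x^*-y^{(t)}\rangle .$$

Below, sums over $k$ cover the frames before the switch. The batch steps of one frame move $y$ along a path of length at most $\omega:=\eta\Lambda dG\sqrt n$. Our parameters give

$$\eta\lambda\le\tfrac12,\qquad (T/\Lambda)\,\lambda\omega^2=\tfrac12nGR\sqrt T\le\tfrac12T\psi.\tag{6}$$

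*1) Bound on $X_1$.* Put $\Psi(S)=\Phi(S)-\langle S,x^*\rangle$. Each batch contributes to $X_1$ its $\beta$ plus the decrease of $\Psi$ in its batch step.

Let $y'$ be the value of $\nabla\Phi(S)$ just before penalty step $k$, so that $\|y'-y^{[k]}\|\le\omega$. The projection inequality gives $\langle y^{[k]}-\Pi_{\mathcal K}y^{[k]},y^{[k]}-x^*\rangle\ge\delta_k^2$. By Lemma 2, the penalty step therefore changes $\Psi$ by at most

$$-\lambda\delta_k^2+\lambda\delta_k\omega+\tfrac12\eta\lambda^2\delta_k^2\le-\tfrac\lambda2\delta_k^2+\lambda\omega^2 .$$

Lemma 2 also gives $\Psi(0)-\Psi(S)\le T\psi$ for all $S$.

After the switch, nonexpansiveness of the projection yields

$$\sum_l\langle L^{[l]},y^{[l+1]}-x^*\rangle\le\frac{2nR^2}{\eta'}+\frac{\eta'}2\sum_l\|L^{[l]}\|^2 .$$

Here $\|L^{[l]}\|\le\Lambda dG\sqrt n$ and $\|y^{[l]}-y^{[l+1]}\|\le\eta'\Lambda dG\sqrt n$. These frames thus contribute at most $2nR^2/\eta'+\frac32\eta'T\Lambda nd^2G^2\le F$ to $X_1$.

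Telescoping $\Psi$ and applying Lemma 3 and (6),

$$\mathbb EX_1\le\tfrac52T\psi-\tfrac\lambda2\,\mathbb E\sum_k\delta_k^2+F\Pr(\text{switch}).\tag{7}$$

*2) Bound on $X_2$.* Before the switch, $y^{(t)}-\tilde y^{(t)}$ is a sum of recent moves of $y$, each restricted to the agents that have not yet applied it. In cluster $C$, at most $1+D_C^{(t)}/m_C$ batch steps are involved. Since $\|\bar q_C^{(t)}\|\le G\sqrt{|C|}$, each costs at most $\sqrt2\,\psi_C$ in expectation.

Penalty step $k$ moves $y$ by at most $\eta\lambda\delta_k$ and is involved in at most $\Lambda$ slots. Its total cost is at most $\lambda\omega\delta_k\le\frac\lambda4\delta_k^2+\lambda\omega^2$. Hence

$$\mathbb EX_2\le\sqrt2\sum_{t,C}\Big(1+\frac{D_C^{(t)}}{m_C}\Big)\psi_C+\tfrac\lambda4\,\mathbb E\sum_k\delta_k^2+\tfrac12T\psi.\tag{8}$$

*3) Bound on $X_3$.* The vectors $\hat q^{(t)}-\bar q^{(t)}$ are martingale differences, so the terms containing $y^{(t)}$ have mean zero. The agents' directions are independent, so these vectors have conditional covariance at most $c_0G^2I$.

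Let $\Xi$ be their sum. By Taylor's formula and Lemma 2, each summand raises the expected value of $\Phi_C$ along the partial sums by at most $\psi_C$. Part 3 of Lemma 2 now gives

$$\mathbb EX_3=\mathbb E\langle\Xi,x^*\rangle\le\mathbb E\Phi(\Xi)-\Phi(0)+T\psi\le2T\psi.\tag{9}$$

Add (7)–(9). The switching rule gives $F\Pr(\text{switch})\le\frac\lambda4\mathbb E\sum_k\delta_k^2$, so the terms involving $F$ and $\delta_k$ have a nonpositive total. Average over the links, using $\mathbb ED_C^{(t)}\le m_C$. The result is at most $8T\psi$, which proves the regret bound.

*4) Constraint violations.* The switching rule also gives

$$\sum_k\delta_k^2\le4F/\lambda+4nR^2=\mathcal O(\Lambda^{3/2}).$$

In frame $k$ before the switch, the agents use reference points from frames $k-1$ and $k$. Therefore $\mathrm{dist}(\tilde y^{(t)},\mathcal K)\le\delta_k+\delta_{k-1}+2\omega$, with $\delta_0=0$. After the switch, this distance is zero.

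Since $\|x^{(t)}-\tilde y^{(t)}\|\le2R\sqrt n/T$, the squared distances sum to $\mathcal O(\Lambda^{5/2}+T\omega^2)=\mathcal O(\log^{5/2}T)$. The violation bound follows from the Lipschitz property of $g_{ij}$ and Cauchy–Schwarz. ∎

## IV. Minimax Rates

In this section, we match the two theorems. Let $n\ge2$ and $\mathcal X=\mathcal B(0,R)$. Suppose that the maximum degree is $\Delta$ and that, for some $\tau,\kappa\ge1$, every directed link satisfies

$$\frac1{\kappa\tau}\le1-p_{ij}\le\frac1\tau .$$

The constants in $\lesssim$, $\gtrsim$ and $\Theta$ depend only on $\Delta$ and $\kappa$.

### A. Main Results

In the next theorem, each lower bound applies to all algorithms. Each upper bound is attained by Algorithm 1, with the violations of Theorem 2.

**Theorem 3.** The following hold for all sufficiently large $T$.

(a) For the consensus constraints $g_{ij}=\|x_i-x_j\|^2$ on any such graph, the minimax regret is
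$$\Theta\Big(GR\sum_i\sqrt{B_iT}\Big).$$

(b) For the proximity constraints $g_{ij}=\|x_i-x_j\|^2-b^2$ on a ring, with $0\le b\le R$, it is $\Theta(nGR\sqrt{\Gamma T})$, where
$$\Gamma=\frac dn+\frac{db}R+\min\{d,\sqrt{d\tau}\}.$$

(c) For arbitrary convex constraints with $g_{ij}(x,x)\le0$ on $\mathcal X$, put
$$A_T=G\big(w(\mathcal K)+nR\sqrt{\min\{d,\tau\}}\big)\sqrt T.$$
The minimax regret is $\gtrsim A_T$ and $\lesssim\sqrt{\mathrm{diam}(\mathcal V)}\,A_T$.

**Remark 5.** For $\tau\le d\le n$, evaluating (1) gives the following rates under consensus constraints. The constant for expanders also depends on the expansion.

| Network | Growth of $\lvert\mathcal N_i(\rho)\rvert$ | Regret divided by $nGR\sqrt T$ |
|---|---|---|
| Ring | linear | $(d\tau)^{1/4}$ |
| $k$-dimensional torus | polynomial of degree $k$ | $(d\tau^k)^{1/(2k+2)}$ |
| Expander | exponential | $\sqrt{\tau\log(2d/\tau)}$ |

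The first and last rows are the worst and best rates possible on bounded-degree graphs in this range. For $\tau\ge d$, we have $B_i=d$ on every graph, so further failures do not change the order of the coefficient. The remainders in Theorems 1 and 2 show that a horizon polynomial in $n$, $d$ and $\tau$ suffices for Theorem 3.

### B. Performance Analysis

Three properties follow directly from (1):

$$\min\{d,\tau\}\le B_i\le d,\qquad B_j\le B_i+\tau\,\mathrm{hop}(i,j),\qquad \tau\rho\le\frac{B_i}2\ \Rightarrow\ |\mathcal N_i(\rho)|\le\frac{2d}{B_i}.\tag{10}$$

The following lemmas are proved in Appendices D–F.

**Lemma 4.** If $\ell_i=\lceil B_i/(5400\Delta)\rceil$ for all $i$, then $P_i\ge1/2$ for all $i$.

**Lemma 5.** Every cluster satisfies $H_C\le1+6\kappa\tau\,\mathrm{diam}(C)\ln(\Delta+1)$.

**Lemma 6.** There is a partition with $\sum_C\sqrt{d|C|}\le2\sum_i\sqrt{B_i}$ in which $\tau\,\mathrm{diam}(C)\le32B_i$ whenever $i\in C$.

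**Proof of Theorem 3:** In all three parts, Assumption 2 holds with $r=R$. Theorem 1 and Lemma 4 therefore show that the minimax regret is

$$\gtrsim G\Big(w(\mathcal K)+R\sum_i\sqrt{B_i}\Big)\sqrt T.\tag{11}$$

(a) For consensus, $w(\mathcal K_C)\le R\sqrt{d|C|}$. Use the partition of Lemma 6. Since $B_i\ge1$, Lemma 5 gives $H_C\lesssim B_i$ for every $i\in C$. Theorem 2 then matches (11).

(b) For the upper bound, let $l=\lfloor d/\Gamma\rfloor$. If $l\le1$, then $d<2\Gamma$ and singleton clusters suffice. Otherwise $\Gamma\le d/2$, so $\Gamma\ge\sqrt{d\tau}$. It follows that

$$l\le n,\qquad lb\le R,\qquad \tau l\le\Gamma,\qquad d/l\le2\Gamma .$$

Cut the ring into arcs of between $l$ and $2l$ agents. Summation by parts along an arc gives

$$w(\mathcal K_C)\le(R+b|C|)\sqrt{d|C|}\lesssim R|C|\sqrt\Gamma .$$

Also $H_C\lesssim\Gamma$ by Lemma 5, so Theorem 2 gives the upper bound.

For the lower bound, $|\mathcal N_i(\rho)|\le\min\{n,2\rho+1\}$ implies $B_i\gtrsim d/n+\min\{d,\sqrt{d\tau}\}$. By (11), this suffices when $b/R\le2/n$.

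Otherwise, let $l=\lfloor R/b\rfloor$ and choose $\lfloor n/(2l)\rfloor$ agents $j$ at mutual distances at least $2l$. For any unit vectors $u_j$, the configuration $x_i=b\sum_j[l-\mathrm{hop}(i,j)]^+u_j$ belongs to $\mathcal K$. Optimizing each $u_j$ separately gives

$$w(\mathcal K)\gtrsim\frac nl\,b\sqrt{dl^3}\gtrsim nR\sqrt{db/R},$$

which supplies the remaining term.

(c) The lower bound follows from (10) and (11). For the upper bound, use one cluster and Lemma 5 if $\tau\le d$. If $\tau>d$, use singletons, for which $H_C=1$ and $w(\mathcal K_C)\le R\sqrt d$. ∎

## V. Conclusions

We have determined the minimax regret of two-point bandit multi-task OCO for consensus constraints on bounded-degree networks with comparable links, and for proximity constraints on rings. Link failures enter through the time needed to pool $d$ fresh observations, and no amount of constraint violation avoids this cost.

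Three questions remain open here. Our lower bounds use costs that react to past queries, and we do not claim them for costs fixed in advance. Theorems 1 and 2 allow very unequal links, but we match them only for comparable ones. Finally, we do not know whether the optimal rates can be attained with packets as short as those of [1].

## Appendix

### A. Proof of Lemma 1

Each of $v$, $N\xi$ and $\mu$ has norm at most 1, so the costs are $G$-Lipschitz.

By transitivity, $(j,s)\prec(i,t)$ implies $\mathcal F_j^{(s)}\subseteq\mathcal F_i^{(t)}$. By induction on $t$, the decision and queries of agent $i$ in slot $t$ are $\mathcal F_i^{(t)}$-measurable. Indeed, they depend only on the values received at pairs $(j,s)\prec(i,t)$, and those values are determined by $\mathcal F_j^{(s)}$ and $Y_j^{(s)}$.

Let $\varphi$ be the density of $\xi$, and let $\varphi_U$ be that of $U^{\mathsf T}\xi$ for fixed $U$. Both are continuously differentiable with compact support. List the pairs $(j,s)\prec(i,t)$ in order of their slots. Each $U_j^{(s)}$ is determined by $\theta^{\rm old}$ and by readings earlier in this list. Given $\theta$, the listed readings therefore have joint density

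$$p(Y\mid\theta)=\prod_{(j,s)\prec(i,t)}\varphi_U\big(Y-U^{\mathsf T}N^{-1}v(\theta)\big),\tag{12}$$

where $U,Y,N,v$ in each factor carry the indices $(j,s)$. Bayes' formula computes $\mu_i^{(t)}$ from the old coordinates and the earlier queries, readings and link states. It does not use the agents' seeds or future link states, so the environment is admissible.

*1)* We have $\mathbb E[a_i^{(t)}-\mu_i^{(t)}\mid\mathcal F_i^{(t)}]=0$, so every agent has expected cost zero in every slot. The noise is centered and independent of $\theta$. Evaluating the expected cost of $z(\theta)$ gives the claim.

*2)* Gaussian integration by parts in (12) gives

$$\mathbb E[\theta^{\rm new}\mid\mathcal F_i^{(t)}]=\mathbb E[V\mid\mathcal F_i^{(t)}],\qquad V=\nabla_{\theta^{\rm new}}\log p(Y\mid\theta).$$

Zeros of $p$ cause no difficulty, because a nonnegative differentiable function has zero gradient wherever it vanishes. Explicitly,

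$$V=-\sum_{(j,s)\prec(i,t)}(\partial v)^{\mathsf T}N^{-\mathsf T}U\,(\nabla\log\varphi_U)(U^{\mathsf T}\xi).$$

Differentiating the integral that defines the marginal $\varphi_U$ shows that, for fixed $U$,

$$(\nabla\log\varphi_U)(U^{\mathsf T}\xi)=\mathbb E\big[U^{\mathsf T}\nabla\log\varphi(\xi)\mid U^{\mathsf T}\xi\big].$$

The vector $\nabla\log\varphi(\xi)$ has mean zero and covariance $\pi^2I$. Since $U$ has at most two columns, the left side has mean zero and expected squared norm at most $2\pi^2$.

Given $\theta$, the summands of $AV$ are thus martingale differences in the order of the list. Adding their second moments and applying Jensen's inequality proves the bound. The same proof applies to the relation $s<t$, which is transitive and contains $\prec$. ∎

### B. Proof of Lemma 2

The maximizer in the definition of $\Phi_C$ is $x_\gamma=\Pi_{\mathcal K_C}(\eta_C(S_C+\sigma\gamma))$. Hence $\Phi_C$ is convex, and $\nabla\Phi_C=\mathbb Ex_\gamma$ lies in $\mathcal K_C$ and is $\eta_C$-Lipschitz. Differentiating the Gaussian density gives $\nabla^2\Phi_C=\sigma^{-1}\mathbb E[x_\gamma\gamma^{\mathsf T}]$, whose trace is at most $w(\mathcal K_C)/\sigma$.

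Differentiating once more along a unit vector $h$ gives $\sigma^{-2}\mathbb E[\langle x_\gamma,h\rangle(\langle\gamma,h\rangle^2-1)]$. Part 2 follows from $\|x_\gamma\|\le R\sqrt{|C|}$.

Finally, $\Phi_C(0)\le\sigma w(\mathcal K_C)$ and $\Phi_C(S_C)\ge\langle S_C,x\rangle-|C|R^2/(2\eta_C)$. Part 3 follows because $\sigma w(\mathcal K_C)+|C|R^2/(2\eta_C)\le T\psi_C$. ∎

### C. Proof of Lemma 3

Write $L=\bar L+L'$, where $\bar L$ is the sum of the conditional means. Then $\|\bar L\|\le m_CG\sqrt{|C|}$. The vector $L'$ is a sum of martingale differences, so $\mathbb E[L'L'^{\mathsf T}]\preceq c_0m_CG^2I$.

Let $Q=\nabla^2\Phi_C(S_C)$. Taylor's formula, Lemma 2 and $\|L\|\le m_CdG\sqrt{|C|}$ give

$$\beta\le\bar L^{\mathsf T}Q\bar L+L'^{\mathsf T}QL'+\frac{GRm_C^3d^3|C|^2}{3T}.$$

The first term is at most $\eta_Cm_C^2G^2|C|$. The second has mean at most $c_0m_CG^2w(\mathcal K_C)/\sigma$. Thus $\mathbb E\beta\le m_C\psi_C$.

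Since $\Phi_C$ is convex with $\eta_C$-Lipschitz gradient, the squared length of the move is at most $2\eta_C\beta$. Its expected length is therefore at most $\sqrt{2\eta_Cm_C\psi_C}$. To finish, use $\eta_Cm_CG^2|C|\le\psi_C$. ∎

### D. Proof of Lemma 4

Let $\alpha=1/(5400\Delta)$. Call $j$ *near* if $\tau\,\mathrm{hop}(i,j)\le B_i/2$. By (10), there are at most $2d/B_i$ near agents, and each has $B_j\le3B_i/2$. Each contributes at most $\ell_j(\ell_j-1)\le2\alpha^2B_j^2$ to $J_i^{(t)}$. Their total is at most

$$9\alpha^2dB_i\le9\alpha d\ell_i\le d\ell_i/600 .$$

Any other agent $j$ contributes only if $D_{ji}^{(t)}\le\ell_j-1<\alpha B_j\le3\alpha\tau\,\mathrm{hop}(i,j)$. In that case, for some $k\ge1$, a walk of $k$ hops ending at $i$ is traversed within the last $\lfloor3\alpha\tau k\rfloor$ slots. A union bound over the walks and the slots of their hops bounds this probability by

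$$\sum_{k\ge1}\Delta^k\binom{\lfloor3\alpha\tau k\rfloor}{k}\tau^{-k}\le\sum_{k\ge1}(3e\alpha\Delta)^k\le\frac12 .\qquad∎$$

### E. Proof of Lemma 5

Singletons have $H_C=1$. Otherwise, let $h=\mathrm{diam}(C)$ and $q=1/(\kappa\tau)$. Trace a shortest path backward in time, taking the latest available success on each hop. This shows that each $D_{ji}^{(t)}$ with $i,j\in C$ is stochastically dominated by a sum of $h$ independent geometric variables with success probability $q$.

Such a variable $X$ satisfies $\mathbb Ee^{qX/2}\le\mathbb E(1-q/2)^{-X}=2$. Hence

$$H_C\le\frac2q\ln\big(|C|^2\,2^h\big).$$

The claim follows from $|C|\le(\Delta+1)^h$. ∎

### F. Proof of Lemma 6

Scan the agents in nondecreasing order of $B_i$. If an earlier *center* $c$ satisfies $\tau\,\mathrm{hop}(i,c)\le4B_i$, attach $i$ to one such center. Otherwise make $i$ a center, attached to itself.

The clusters are the nonempty sets

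$$C_{c,k}=\{i\text{ attached to }c:\ 4^kB_c\le B_i<4^{k+1}B_c\},\qquad k\ge0.$$

They satisfy $\tau\,\mathrm{diam}(C_{c,k})\le32\cdot4^kB_c$, which is the required diameter bound. The inequality of arithmetic and geometric means gives

$$\sqrt{d|C_{c,k}|}\le\frac12\Big(|C_{c,k}|\,2^k\sqrt{B_c}+\frac d{2^k\sqrt{B_c}}\Big).$$

Summing over all clusters,

$$\sum_C\sqrt{d|C|}\le\frac12\sum_i\sqrt{B_i}+\sum_{\text{centers }c}\frac d{\sqrt{B_c}}.\tag{13}$$

For a center $c$, let $\rho_c$ attain the minimum in (1). Then $\tau\rho_c\le B_c$ and $|\mathcal N_c(\rho_c)|\ge d/B_c$. Distinct centers satisfy $\tau\,\mathrm{hop}(c,c')>4\max\{B_c,B_{c'}\}$, so these neighborhoods are disjoint.

Every $j\in\mathcal N_c(\rho_c)$ has $B_j\ge B_c/2$. Otherwise the center $c'$ of $j$ would precede $c$ and satisfy $\tau\,\mathrm{hop}(c,c')\le B_c+4B_j<3B_c$, so $c$ would not be a center. Consequently,

$$\frac d{\sqrt{B_c}}\le\sqrt2\sum_{j\in\mathcal N_c(\rho_c)}\sqrt{B_j}.$$

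Substituting into (13) and using $\frac12+\sqrt2<2$ proves the lemma. ∎
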